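# Critical exponents for the optimal control of a parabolic equation with superlinear memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unconstrained tracking problem with a Tikhonov term is studied for a three-dimensional semilinear parabolic equation with memory. The kernel grows at most like $|y|^p$, and the memory measure gives mass $O(l^d)$ to intervals of length $l$. The memory acts in $N$ successive steps, as happens for $N$ Dirac masses or for a kernel with a positive delay. It is proved that an optimal control exists for all such data if and only if $p<p_{N,d}$, where $p_{N,d}$ is the root greater than $5$ of
$$p^{N-1}\big(p^2-(5+4d)p+4d\big)=2(p-3).$$
For one, two and three Dirac masses the thresholds are $6$, $2+\sqrt{10}$ and about $5.032$. For the same class, we determine exactly the exponents $r\ge2$ for which the second order sufficient condition always implies local optimality in $L^r(0,T;L^2)$. Both results include the endpoint cases.

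**Mathematics Subject Classification.** 49J20, 49K20, 35K58, 35B33, 45K05.

*Keywords and phrases:* Equations with memory, critical exponent, nonexistence of optimal controls, two-norm discrepancy.

## 1. Introduction

This paper concerns the problem
$$\text{(P)}\qquad \min_{u\in L^\infty(0,T;L^2(\omega))}J(u):=\frac12\int_Q(y_u-y_d)^2\,\mathrm dx\,\mathrm dt+\frac\kappa2\int_{Q_\omega}u^2\,\mathrm dx\,\mathrm dt .$$
Here $\omega\subset\Omega\subset\mathbb R^3$, $Q=\Omega\times(0,T)$, $Q_\omega=\omega\times(0,T)$, and the state $y_u$ solves
$$\begin{cases}\partial_ty-\Delta y+f(x,t,y)+\displaystyle\int_{[0,t]}a(x,t,s,y(x,s))\,\mathrm d\mu(s)=g+\chi_\omega u&\text{in }Q,\\ \partial_ny=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0&\text{in }\Omega,\end{cases}\tag{1.1}$$
with a real Borel measure $\mu$.

Casas and Yong [10] analyzed (P) for kernels $a$ whose first two derivatives in $y$ are bounded. They proved that (P) has a solution, and that the second order sufficient condition gives local optimality in $L^r(0,T;L^2(\omega))$ for $r>4$. We ask how fast $a$ may grow, and how small $r$ may be, before these conclusions fail.

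Some structure is needed for the question to make sense. If $\mu$ is the Lebesgue measure, $a=-|y|^p$ and $f=g=u=0$, then spatially constant states solve $y''=|y|^p$ and can blow up for every $p>1$; see also [15]. We therefore consider memories of *depth* $N$: the interval $[0,T]$ splits into $N+1$ pieces, and on each piece the memory involves only the earlier ones. This covers every kernel when $\mu$ is a combination of $N$ Dirac masses. It covers every measure when the kernel has a delay $\tau\ge T/(N+1)$.

For such memories the state equation and the optimality conditions are unaffected by polynomial growth, but the existence of an optimal control is affected. Let $a$ have growth $p$, and let $|\mu|$ give mass $O(l^d)$ to intervals of length $l$. Every measure has this property with $d=0$, and a bounded density gives $d=1$. For $p\ge5$ define $r_{N,d}(p)$ by
$$\frac2{r_{N,d}(p)}=\frac12+\frac{2d}p+\frac2{p-1}+\frac1{p^N-2}\Big(\frac2{p-1}+\frac{4d}p\Big).\tag{1.2}$$
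The function $r_{N,d}$ is continuous and strictly increasing, is smaller than $2$ at $p=5$, and tends to $4$ at infinity. Let $p_{N,d}>5$ be the solution of $r_{N,d}(p)=2$, which is equivalent to the equation in the abstract. Under the assumptions of Section 2 we prove the following.

- Problem (P) has a solution for all data if and only if $p<p_{N,d}$.
- For $r\ge2$, the first order condition and the second order sufficient condition imply local optimality in $L^r(0,T;L^2(\omega))$ for all data if and only if $r\ge r_{N,d}(p)$.

Some values of $p_{N,d}$ are as follows.

| | $N=1$ | $N=2$ | $N=3$ | $N\to\infty$ |
|---|---|---|---|---|
| $d=0$ | $6$ | $2+\sqrt{10}$ | $\approx5.032$ | $5$ |
| $d=1$ | $10$ | $4+\sqrt{22}$ | $\approx8.550$ | $(9+\sqrt{65})/2$ |

Only the first column consists of Sobolev exponents. The others come from a cascade. A control of unit $L^2$ norm can create a peak of width $\varepsilon$, duration $\varepsilon^2$ and height $\varepsilon^{-1/2}$. The memory records it with effective height $\varepsilon^{-\alpha}$, where $\alpha=\frac12-\frac{2d}p$. Each passage through the memory replaces $\alpha$ by $p\alpha-2$. The critical case is the one in which $N$ passages lead to $\alpha=1$, the singularity of a point source.

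Without memory, existence of optimal controls in the absence of box constraints was proved in [6, 9]. Essentially optimal growth conditions for explosive equations with final observation are given in [2], and the two-norm discrepancy is discussed in [8]. Control with a linear measure-valued delay is studied in [7]. Nonlinear delay terms, outside the setting of optimal control, are treated in [13, 14]. We are not aware of an earlier existence threshold that depends on the depth of a memory.

Several of our tools are adapted from earlier work. The approximation of (P) by bounded problems is taken from [10]. The absorption of a small critical norm goes back to Brezis and Kato [3]. The passage from strong to weak neighborhoods by means of constrained minimizers is an idea of Brezis and Nirenberg [5]. The critical example is in the spirit of the non-attainment phenomena in [4].

Section 2 contains the estimates for the state and the adjoint state. The positive results are proved in Section 3, and the examples showing their sharpness are constructed in Section 4. Section 5 records some consequences.

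## 2. Analysis of the equation with memory of finite depth

We impose the following hypotheses.

**(A1)** $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain, $\omega\subset\Omega$ has positive measure, and $0<T<\infty$. Moreover, $\kappa>0$, $y_d\in L^2(Q)$, $g\in L^\infty(0,T;L^2(\Omega))$ and $y_0\in C(\bar\Omega)$.

**(A2)** The function $f$ is measurable and of class $C^2$ in $y$, with $f(x,t,0)=0$ and $\partial_yf\ge-\Lambda_f$. For $y$ in bounded sets, $\partial_yf$ and $\partial_y^2f$ are bounded and uniformly continuous in $y$, uniformly in $(x,t)$.

**(A3)** The function $a$ is measurable and of class $C^2$ in $y$, and $a,\partial_ya,\partial_y^2a$ are continuous in $s$. For $y$ in bounded sets, $\partial_y^2a$ is bounded and uniformly continuous in $y$, uniformly in $(x,t,s)$. For some $p\ge5$,
$$a(x,t,s,0)=0,\qquad|\partial_ya(x,t,s,y)|\le C_a(1+|y|)^{p-1}.$$

**(A4)** For some $d\in[0,1]$, we have $|\mu|([s,s'])\le C_\mu(s'-s)^d$ whenever $0\le s<s'\le T$.

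**(A5)** There are $N\ge1$ and $0=t_0<t_1<\dots<t_{N+1}=T$ such that, for $0\le k\le N$,
$$a(x,t,s,y)=0\quad\text{if }t\in(t_k,t_{k+1})\text{ and }s\in(t_k,t]\cap\operatorname{supp}\mu .$$

Since (A3) becomes weaker as $p$ increases, requiring $p\ge5$ is no restriction. We write $U_r=L^r(0,T;L^2(\omega))$ and $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. Functions are extended by zero outside their domains.

Let $P_t(x,x')$ be the Neumann heat kernel of $\Omega$, let $P^0_t$ be the heat kernel of $\mathbb R^3$, and set
$$Sh(t)=\int_0^tP_{t-s}h(s)\,\mathrm ds,\qquad S_0h(t)=\int_{-\infty}^tP^0_{t-s}*h(s)\,\mathrm ds,\qquad IH(x)=\int_{\mathbb R^3}\frac{H(x')}{4\pi|x-x'|}\,\mathrm dx'.$$
We use the Gaussian bound [11, Section 3.2]
$$0\le P_t(x,x')\le Ct^{-3/2}e^{-|x-x'|^2/(Ct)},\qquad0<t\le T.\tag{2.1}$$
For a control $u$ and $h\in L^\infty(Q)$, we denote by $z_h$ the solution of (1.1) linearized at $y_u$, with right-hand side $h$ and zero initial value.

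**Theorem 2.1.** *Assume (A1)–(A5) and let $4<r<\infty$.*

1. *For each $u\in U_r$, equation (1.1) has a unique solution $y_u\in W(0,T)\cap C(\bar Q)$. Weak convergence of the controls in $U_r$ implies uniform convergence of the states.*
2. *The functional $J$ is of class $C^2$ on $U_r$, and $J''(u)$ extends continuously to $L^2(Q_\omega)^2$. We have $J'(u)v=\int_{Q_\omega}(\varphi_u+\kappa u)v$, where the adjoint state satisfies*
$$\int_Q\varphi_uh=\int_Q(y_u-y_d)z_h\qquad\forall h\in L^\infty(Q).\tag{2.2}$$
*The map $u\mapsto\varphi_u$ takes bounded subsets of $U_r$ to bounded subsets of $L^\infty(0,T;L^2(\Omega))$.*
3. *Suppose that $\bar u\in U_\infty$ satisfies*
$$J'(\bar u)=0,\qquad J''(\bar u)v^2>0\quad\forall v\in L^2(Q_\omega)\setminus\{0\}.\tag{2.3}$$
*Then there are $\delta,\varepsilon>0$ such that*
$$J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|_{L^2(Q_\omega)}^2\quad\text{for all }u\in U_\infty\text{ with }\|u-\bar u\|_{U_r}\le\varepsilon.\tag{2.4}$$

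*Proof.* When $\partial_ya$ and $\partial_y^2a$ are bounded, these statements are Theorems 2.2, 3.1 and 3.9, Lemma 3.4 and Remark 3.6 of [10]. We reduce to that case.

Let $y$ be a continuous solution, and let $z=z_h$ solve the linearized equation. Put
$$H_k=\int_{[0,t_k]}(1+|y(s)|)^p\,\mathrm d|\mu|(s),\qquad Z_k=\int_{[0,t_k]}(1+|y(s)|)^{p-1}|z(s)|\,\mathrm d|\mu|(s).$$
Then $H_0\le C$ and $Z_0=0$. By (A3) and (A5), the memory terms in the two equations are bounded in absolute value by $CH_k$ and $CZ_k$ for almost all $t<t_{k+1}$.

The remaining zero order terms have the form $cy$ and $\tilde cz$, with bounded coefficients $c,\tilde c\ge-\Lambda_f$. Also, (2.1) gives $\int_0^TP_t(x,x')\,\mathrm dt\le C/|x-x'|$. The comparison principle therefore yields, for $0\le t\le t_{k+1}$,
$$1+|y(t)|\le C\big(1+S|u|(t)+IH_k\big),\qquad|z(t)|\le C\big(S|h|(t)+IZ_k\big).\tag{2.5}$$
Since $\|P_t\|_{L^2\to L^\infty}\le Ct^{-3/4}$ and $r>4$, the operator $S$ maps $U_r$ into $L^\infty(Q)$. Induction on $k$ now gives $\|y\|_\infty\le M_R$ whenever $\|u\|_{U_r}\le R$. The constant $M_R$ depends on the kernel only through $C_a$, $p$ and $N$.

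Take a bounded smooth function $\pi$ with $0\le\pi'\le1$, with $\pi''$ bounded, and with $\pi(y)=y$ for $|y|\le M_R+1$. The kernel $a(x,t,s,\pi(y))$ is covered by [10]. It satisfies (A3) and (A5) with the same $C_a$, $p$ and $N$. Hence the original and the truncated equations have the same solutions for $\|u\|_{U_r}\le R$. As $R$ is arbitrary, the theorem follows. $\square$

The next estimates are easiest to follow if spaces are indexed by their scaling. Put
$$\eta=\frac{2d}p,\qquad\alpha_*=\frac2{p-1}.$$
Let $\|\cdot\|_{[\alpha]}$ be the norm of $L^{3/\alpha}(\Omega)$, and set
$$\|y\|_{k,\alpha}=\Big(\int_{[0,t_k]}\|y(s)\|_{[\alpha]}^p\,\mathrm d|\mu|(s)\Big)^{1/p},\qquad X_\alpha=L^r(0,T;L^2(\Omega))\ \text{ with }\ \frac2r=\frac12+\eta+\alpha .$$
All these norms become weaker as $\alpha$ increases. For $-\frac12<\alpha+\eta<\frac32$, the dual of $X_\alpha$ is $X_{1-2\eta-\alpha}$.

The Hardy–Littlewood–Sobolev and Young inequalities give
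$$\|IH\|_{[\alpha]}\le C\|H\|_{[2+\alpha]}\quad(0<\alpha<1),\qquad\|IH\|_{[\alpha]}\le C\|H\|_{L^1(\Omega)}\quad(1<\alpha\le3).\tag{2.6}$$
Provided the indices on the left do not exceed $3$, the Minkowski and Hölder inequalities give
$$\|H_k\|_{[p\alpha]}\le\|1+|y|\|_{k,\alpha}^p,\qquad\|Z_k\|_{[(p-1)\alpha+\gamma]}\le\|1+|y|\|_{k,\alpha}^{p-1}\|z\|_{k,\gamma}.\tag{2.7}$$

**Lemma 2.2.** *Assume (A1) and (A4), and let $p\ge5$ and $0<\alpha<\frac32-\eta$. Then*
$$\|Sh\|_{N+1,\alpha}+\|S_0h\|_{N+1,\alpha}\le C\|h\|_{X_\alpha}.$$

*Proof.* We only use (2.1) and the symmetry of the kernel, so it suffices to treat $S$. Let $r\in(1,4)$ be the time exponent of $X_\alpha$, and put $\vartheta=\frac14+\frac\alpha2$. Then $\frac1r=\vartheta+\frac dp$.

Suppose first that $d>0$. By (2.1),
$$\|Sh(t)\|_{[\alpha]}\le C\int_0^t(t-s)^{\vartheta-1}\|h(s)\|_{L^2(\Omega)}\,\mathrm ds .$$
Adams' trace inequality [1] states that convolution with $|t|^{\vartheta-1}$ maps $L^r(\mathbb R)$ into $L^p(|\mu|)$ if $1<r<p$, $\vartheta r<1$, and intervals of length $l$ have mass $O(l^{p(1/r-\vartheta)})$. The last condition is (A4).

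For $d=0$ we use the interpolation argument of [12]. For $1\le b\le2$, the map $\phi\mapsto(t\mapsto\|P_t\phi\|_{L^2})$ is of weak type $(b,c)$, where $\frac1c=\frac32(\frac1b-\frac12)\le\frac1b$. By the Marcinkiewicz theorem it is of strong type for $1<b<2$. The choice $\frac1b=1-\frac\alpha3$ gives $c=r'$. Hence, for every $t$,
$$\Big|\int_\Omega Sh(t)\,\phi\Big|\le\int_0^t\|h(s)\|_{L^2}\|P_{t-s}\phi\|_{L^2}\,\mathrm ds\le C\|h\|_{X_\alpha}\|\phi\|_{L^b}.$$
Thus $\sup_t\|Sh(t)\|_{[\alpha]}\le C\|h\|_{X_\alpha}$. $\square$

The *cascade starting at* $\alpha$ is the sequence
$$\alpha_1=\alpha,\qquad\alpha_{k+1}=p\alpha_k-2=\alpha_*+p^k(\alpha-\alpha_*).$$
It increases strictly when $\alpha>\alpha_*$. Define
$$\sigma=\alpha_*+\frac{\alpha_*+2\eta}{p^N-2},\qquad\lambda=2-(p-2)\sigma .$$
Then $\lambda<\alpha_*<\sigma$, and every cascade satisfies
$$\alpha_{N+1}-2(\alpha+\eta)=(p^N-2)(\alpha-\sigma).\tag{2.8}$$
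By (1.2), the time exponent of $X_\sigma$ is $r_{N,d}(p)$. In particular, $\frac12-\sigma-\eta$ has the sign of $p-p_{N,d}$. Consequently the condition
$$\alpha_*+\eta<\tfrac12\tag{2.9}$$
holds for $p\ge p_{N,d}$, and also for $p$ slightly below $p_{N,d}$.

**Lemma 2.3.** *Assume (A1)–(A5) and (2.9). If $u\in U_\infty$ and $J(u)+\|u\|_{X_\sigma}\le R$, then*
$$\|\varphi_u\|_{X_\lambda}\le C_R\big(1+\|u\|_{X_{\alpha_*}}^{p-1}\big).$$

*Proof.* Consider the cascade starting at $\sigma$. By (2.9), $\sigma+\eta<\frac12+\frac13$. Hence $\alpha_{N+1}=2(\sigma+\eta)<\frac53$ and $\alpha_N=(\alpha_{N+1}+2)/p<1$.

Let $y=y_u$. Lemma 2.2 and (2.5) give
$$\|1+|y|\|_{1,\sigma}\le C_R,\qquad\|1+|y|\|_{1,\alpha_*}\le C\big(1+\|u\|_{X_{\alpha_*}}\big).$$
For $k<N$ we have $p\alpha_k=2+\alpha_{k+1}\in(2,3)$. So (2.5)–(2.7) and induction yield
$$\|1+|y|\|_{k,\alpha_k}\le C_R,\qquad1\le k\le N.\tag{2.10}$$

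Set $\gamma_k=1-\alpha_{N+1}+\alpha_k$ for $2\le k\le N+1$, and $\gamma_1=\gamma_2$. Then $\gamma_1=1-2\eta-\lambda$, which is positive by (2.9). Moreover, $\gamma_{N+1}=1$, and for $2\le k\le N$,
$$\gamma_1\le\gamma_k<1,\qquad(p-1)\alpha_k+\gamma_k=2+\gamma_{k+1}.$$

Let $h\in L^\infty(Q)$ with $\|h\|_{X_{\gamma_1}}\le1$, and let $z=z_h$. Lemma 2.2 gives $\|z\|_{1,\gamma_1}\le C$. Since $(p-1)\alpha_*=2$, we deduce from (2.7) that
$$\|Z_1\|_{[2+\gamma_2]}\le C\big(1+\|u\|_{X_{\alpha_*}}^{p-1}\big).$$
For $2\le k\le N$, estimates (2.5)–(2.7) and (2.10) give
$$\|Z_k\|_{[2+\gamma_{k+1}]}\le C_R\|z\|_{k,\gamma_k}\le C_R\big(1+\|Z_{k-1}\|_{[2+\gamma_k]}\big).$$
Because $2+\gamma_{N+1}=3$, this chain ends with a bound for $Z_N$ in $L^1(\Omega)$. Now (2.5), and (2.6) with $\alpha=\frac32$, show that
$$\|z\|_{L^2(Q)}\le C_R\big(1+\|u\|_{X_{\alpha_*}}^{p-1}\big).$$
The dual of $X_{\gamma_1}$ is $X_\lambda$, so (2.2) completes the proof. $\square$

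**Theorem 2.4.** *Assume (A1)–(A5) and (2.9). Let $\mathcal U\subset U_\infty$ be a set on which $J$ is bounded, and suppose that*
$$\|u(t)\|_{L^2(\omega)}\le C\big(1+\|\varphi_u(t)\|_{L^2(\Omega)}\big)\quad\text{for all }u\in\mathcal U\text{ and a.a. }t.\tag{2.11}$$
*If the functions $t\mapsto\|u(t)\|_{L^2(\omega)}^{r_{N,d}(p)}$, $u\in\mathcal U$, are uniformly integrable, then $\mathcal U$ is bounded in $U_\infty$.*

*Proof.* The set $\mathcal U$ is bounded in $X_\sigma$. Given $\varepsilon>0$, there is $L$ such that $\hat u=u\chi_{\{t:\|u(t)\|_{L^2}>L\}}$ satisfies $\|\hat u\|_{X_\sigma}\le\varepsilon$ for all $u\in\mathcal U$. Since $(p-1)\alpha_*=(p-2)\sigma+\lambda$, Hölder's inequality gives
$$\|\hat u\|_{X_{\alpha_*}}^{p-1}\le\varepsilon^{p-2}\|u\|_{X_\lambda}.$$
By (2.11) and Lemma 2.3,
$$\|u\|_{X_\lambda}\le C\big(1+L^{p-1}+\varepsilon^{p-2}\|u\|_{X_\lambda}\big),$$
with $C$ independent of $\varepsilon$ and $L$. Taking $\varepsilon$ small shows that $\mathcal U$ is bounded in $X_\lambda$.

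Next choose $\alpha$ with $\max\{\lambda,2/p\}<\alpha<\alpha_*$, so close to $\alpha_*$ that $\gamma=3-(p-1)\alpha$ lies in $(1,\frac32-\eta)$. We have $0<p\alpha-2<\alpha<1$. Thus (2.5)–(2.7) and Lemma 2.2 give $\|1+|y_u|\|_{k,\alpha}\le C$ for $k\le N$.

If $\|h\|_{X_\gamma}\le1$, then (2.7) and the second inequality in (2.6) give
$$\|Z_k\|_{L^1}\le C\|z_h\|_{k,\gamma}\le C\big(1+\|Z_{k-1}\|_{L^1}\big),\qquad1\le k\le N.$$
Hence $\|z_h\|_{L^2(Q)}\le C$, and by (2.2) the adjoint states are bounded in $X_{1-2\eta-\gamma}$. The time exponent $r$ of this space satisfies $\frac2r=\frac32-\eta-\gamma<\frac12$. By (2.11), $\mathcal U$ is therefore bounded in $U_r$ for some $r>4$. Theorem 2.1(2) and one more use of (2.11) finish the proof. $\square$

## 3. Optimal control problem

Let $\mathcal K$ be a nonempty closed convex subset of $L^2(Q_\omega)$ that is bounded in $U_\infty$. By Theorem 2.1(1) and the direct method, $J$ attains its minimum on $\mathcal K$. So does $J-\frac\delta2\|\cdot-\bar u\|_{L^2(Q_\omega)}^2$, for any $\bar u\in U_\infty$ and $\delta<\kappa$.

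**Theorem 3.1.** *Assume (A1)–(A5) with $p<p_{N,d}$. Then* (P) *has a solution.*

*Proof.* By increasing $p$, we may assume that (2.9) holds and that still $r_{N,d}(p)<2$.

Let $u_j$ minimize $J$ on $\{\|u\|_{U_\infty}\le j\}$. The first order condition says that $u_j(t)$ is the projection of $-\varphi_{u_j}(t)|_\omega/\kappa$ onto a ball of $L^2(\omega)$ centered at $0$. This gives (2.11). Since $J(u_j)\le J(0)$, the sequence is bounded in $U_2$. As $r_{N,d}(p)<2$, the uniform integrability required in Theorem 2.4 follows.

Hence there is an integer $j_0$ with $\|u_j\|_{U_\infty}\le j_0$ for all $j$. For any $u\in U_\infty$ and $j\ge\|u\|_{U_\infty}$ we obtain $J(u_{j_0})\le J(u_j)\le J(u)$. $\square$

**Theorem 3.2.** *Assume (A1)–(A5), and let $r\ge\max\{2,r_{N,d}(p)\}$. If $\bar u\in U_\infty$ satisfies (2.3), then (2.4) holds for some $\delta,\varepsilon>0$.*

*Proof.* We may replace $p$ by $\max\{p,p_{N,d}\}$, so that (2.9) holds. By Theorem 2.1(3), there is $\delta\in(0,\kappa)$ such that $\bar u$ is a local minimizer, for the norm of $U_5$, of
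$$\tilde J(u)=J(u)-\frac\delta2\|u-\bar u\|_{L^2(Q_\omega)}^2 .$$

Suppose the assertion fails. Then there are $w_j\in U_\infty$ with $w_j\to0$ in $U_r$ and $\tilde J(\bar u+w_j)<\tilde J(\bar u)$. Let $v_j$ minimize $\tilde J(\bar u+v)$ under the constraint
$$\|v(t)\|_{L^2(\omega)}\le\|w_j(t)\|_{L^2(\omega)}\quad\text{for a.a. }t,$$
and put $u_j=\bar u+v_j$. Then $\tilde J(u_j)<\tilde J(\bar u)$ and $u_j\to\bar u$ in $U_r$. In particular, $J(u_j)$ is bounded, and the uniform integrability required in Theorem 2.4 holds.

By the first order condition, $v_j(t)$ is the projection of $-(\varphi_{u_j}(t)|_\omega+\kappa\bar u(t))/(\kappa-\delta)$ onto a ball centered at $0$. So (2.11) holds as well, and $(u_j)$ is bounded in $U_\infty$. By interpolation, $u_j\to\bar u$ in $U_5$. This contradicts the local minimality of $\bar u$. $\square$

## 4. Sharpness of the exponents

Fix $N$, $d$, $T$ and $\Omega$. Let $B$ be an open ball with $\bar B\subset\omega$; the choice $\omega=\Omega$ is allowed. Take any $0=t_0<\dots<t_{N+1}=T$, and $\rho>0$ with $3\rho<\min_k(t_{k+1}-t_k)$.

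Let $\nu=\delta_0$ if $d=0$. If $d>0$, let $\nu$ have density $d\rho^{-d}|s|^{d-1}$ on $(-\infty,0)$. For $1\le k\le N$, let $\mu_k$ be the translate by $t_k$ of $\nu|_{[-\rho,0]}$, which is a probability measure. Then $\mu=\sum_{k=1}^N\mu_k$ satisfies (A4). For $d=0$ it is a sum of $N$ Dirac masses.

Choose intervals $E_k=(t_k',t_{k+1})$ with $t_k\le t_k'\le t_{k+1}-2\rho$. Choose continuous functions $\zeta_k$ equal to $1$ on $[t_k-\rho,t_k]$ and supported in $[t_k-2\rho,t_k+\rho]$. Define
$$a(x,t,s,y)=-\chi_B(x)\,b(y)\sum_{k=1}^N\chi_{E_k}(t)\zeta_k(s),$$
where $b\in C^2(\mathbb R)$ satisfies
$$0\le b(y)\le|y|^p,\qquad|b'(y)|\le p|y|^{p-1},\qquad\lim_{|y|\to\infty}b(y)/|y|^p=1.\tag{4.1}$$
Given $\ell\ge0$ and $Y\in L^2(Q)$, put $\bar u(x,t)=\ell(T-t)$ and
$$f=0,\qquad y_0=0,\qquad\kappa=1,\qquad g=-\chi_\omega\bar u,\qquad y_d=Y+\ell .$$
Assumptions (A1)–(A5) hold. In this section, $\|\cdot\|$ denotes the space-time $L^2$ norm.

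The state of the control $\bar u+v$ is
$$y=Sv+\sum_{k=1}^NS(\chi_{E_k}h_k),\qquad h_k=\chi_B\int b(y(s))\,\mathrm d\mu_k(s).\tag{4.2}$$
Put $h_0=0$, $m_k=\int_Bh_k$ and $c_k=\int_{E_k}(T-t)\,\mathrm dt>0$. Testing the equation with $T-t$ gives $\int_Qy=\int_Q(T-t)v+\sum_kc_km_k$. Therefore $J(\bar u+v)$ differs by a constant from
$$F(v)=\frac12\|y-Y\|^2+\frac12\|v\|^2-\ell\sum_{k=1}^Nc_km_k.\tag{4.3}$$

We need two facts about the heat kernel. The first is that
$$|P_t(x,x')-P_t^0(x-x')|\le C\qquad\text{for }x\in\bar B,\ x'\in\Omega,\ 0<t\le T.$$
To see this, take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $\bar B$. The function $\zeta P_t^0(x-\cdot)-P_t(x,\cdot)$ solves the Neumann heat equation with zero initial value and a uniformly bounded source. The function $(1-\zeta)P_t^0(x-\cdot)$ is uniformly bounded too.

In addition, $P_t$ is bounded for $t\ge\rho$, and so is $\frac1{4\pi|x|}-\int_0^tP_s^0(x)\,\mathrm ds$. Hence (4.2) implies, for $x\in B$ and $s\in[t_k-\rho,t_k]$,
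$$|y(x,s)-S_0v(x,s)-Ih_{k-1}(x)|\le C\Big(\|v\|_{L^1(Q)}+\sum_{j<k}m_j\Big).\tag{4.4}$$
The constant does not depend on $b$, $\ell$ or $Y$.

The second fact concerns $Y_\xi=S(\chi_{E_N}\delta_\xi)$, the response to a point source at $\xi\in\bar B$. We have $\|P_t(\cdot,\xi)\|_{L^2}\le Ct^{-3/4}$, and the kernel is continuous in the interior. By dominated convergence, $\xi\mapsto Y_\xi$ is continuous from $\bar B$ to $L^2(Q)$. Moreover,
$$\|S(\chi_{E_k}h_k)\|\le Cm_k,\qquad S(\chi_{E_N}h_N)=\int_BY_\xi\,h_N(\xi)\,\mathrm d\xi.\tag{4.5}$$

For a nonnegative function $V$ on $\mathbb R^3\times(-\infty,0)$, define
$$\psi_1=\Big(\int(S_0V(s))^p\,\mathrm d\nu(s)\Big)^{1/p},\qquad\psi_{k+1}=I(\psi_k^p),\qquad\mathcal M(V)=\int_{\mathbb R^3}\psi_N^p .\tag{4.6}$$
The functional $\mathcal M$ is homogeneous of degree $p^N$. Let $\mathcal V$ be the set of nonzero nonnegative functions in $C_c(\mathbb R^3\times(-\infty,0))$.

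**Lemma 4.1.** *Let $V\in\mathcal V$, let $\Xi\subset B$ be finite and nonempty, and let $(\alpha_k)$ be the cascade starting at some $\alpha\in(\alpha_*,\frac12-\eta]$. Consider*
$$v_\varepsilon(x,t)=\varepsilon^{-2-\alpha-\eta}\sum_{\xi\in\Xi}V\Big(\frac{x-\xi}\varepsilon,\frac{t-t_1}{\varepsilon^2}\Big).$$
*Then $0<\mathcal M(V)<\infty$, and as $\varepsilon\to0$,*
$$\|v_\varepsilon\|_{U_r}=O\big(\varepsilon^{\frac2r-\frac12-\eta-\alpha}\big),\qquad m_k=O(\varepsilon^{1-\alpha_{k+1}}),\qquad\varepsilon^{\alpha_{N+1}-1}h_N\overset*\rightharpoonup\mathcal M(V)\sum_{\xi\in\Xi}\delta_\xi\ \text{ in }C(\bar B)^*.$$
*If $\alpha_{N+1}=1$, the states converge in $L^2(Q)$ to $\mathcal M(V)\sum_{\xi\in\Xi}Y_\xi$.*

*Proof.* A change of variables gives the first estimate, and also $\|v_\varepsilon\|_{L^1(Q)}=O(\varepsilon^{3-\alpha-\eta})$. We prove by induction on $k$ that
$$\varepsilon^{p\alpha_k}h_k(x)\le C\sum_{\xi\in\Xi}\Big(1+\frac{|x-\xi|}\varepsilon\Big)^{-p},\qquad\varepsilon^{p\alpha_k}h_k(\xi+\varepsilon x)\to\psi_k(x)^p\quad(\xi\in\Xi,\ x\in\mathbb R^3).\tag{4.7}$$
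We will use that $\varepsilon\le C(1+|x-\xi|/\varepsilon)^{-1}$ for $x\in B$.

Let $V$ vanish for $s\le-s_0$. Then $y=0$ for $t\le t_1-\varepsilon^2s_0$. For $x\in B$ and $-s_0\le s\le0$, (4.4) gives
$$\varepsilon^{\alpha+\eta}y(x,t_1+\varepsilon^2s)=\sum_{\xi\in\Xi}S_0V\Big(\frac{x-\xi}\varepsilon,s\Big)+O(\varepsilon^3),$$
and $S_0V(x,s)\le C(1+|x|)^{-1}$. The dilation $s\mapsto\varepsilon^2s$ multiplies the $\nu$-measure of a set by $\varepsilon^{2d}=\varepsilon^{p\eta}$. Thus (4.1) and dominated convergence give (4.7) for $k=1$.

Assume (4.7) up to an index $k<N$. Then $m_j=O(\varepsilon^{3-p\alpha_j})=O(\varepsilon^{1-\alpha_{j+1}})$ for $j\le k$. For $s\in\operatorname{supp}\mu_{k+1}$ we have $S_0v_\varepsilon(s)=O(\|v_\varepsilon\|_{L^1(Q)})$. Since the cascade increases, (4.4) gives, uniformly for such $s$ and for $x\in B$,
$$\varepsilon^{\alpha_{k+1}}y(x,s)=\varepsilon^{p\alpha_k-2}Ih_k(x)+O(\varepsilon).$$
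Because $p>3$, we have $I\big((1+|\cdot|)^{-p}\big)\le C(1+|\cdot|)^{-1}$. So the right-hand side is bounded by $C\sum_\xi(1+|x-\xi|/\varepsilon)^{-1}$.

At the point $\xi+\varepsilon x$, the right-hand side converges to $\psi_{k+1}(x)$. Indeed, dominated convergence applies to the part of $h_k$ in a small fixed ball around $\xi$, and the rest contributes $O(\varepsilon^{\alpha_{k+1}}m_k)=O(\varepsilon)$. With (4.1), this proves (4.7) for $k+1$.

The assertions on $\mathcal M(V)$, $m_k$ and $h_N$ follow from (4.7) and the positivity of the $\psi_k$. If $\alpha_{N+1}=1$, then $m_k\to0$ for $k<N$, and $\|Sv_\varepsilon\|\le C\|v_\varepsilon\|_{U_1}\to0$. The last assertion now follows from (4.2), (4.5) and the continuity of $\xi\mapsto Y_\xi$. $\square$

Above the critical exponent, a pure power provides both counterexamples.

**Theorem 4.2.** *Let $p>p_{N,d}$ and $b(y)=|y|^p$ in the above construction.*

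1. *Take $\ell=0$ and the continuous target $y_d=Y=S(\chi_{E_N}\chi_B)$. Then $\inf J=0$, and* (P) *has no solution.*
2. *Take $\ell=1$ and $Y=0$, so that $y_d=1$. Then $J'(\bar u)=0$ and $J''(\bar u)v^2\ge\|v\|^2$ for all $v\in L^2(Q_\omega)$. Nevertheless, $\bar u$ is not a local minimizer for the norm of $U_r$ if $1\le r<r_{N,d}(p)$.*

*Proof.* Here $\sigma<\frac12-\eta$.

(1) Choose $\alpha$ so that $\alpha_{N+1}=1$. By (2.8), $\sigma<\alpha<\frac12-\eta$. Hence $\|v_\varepsilon\|\to0$ in Lemma 4.1. By homogeneity, $\mathcal M(V)$ can be any number $c>0$. So
$$\inf J\le\frac12\Big\|c\sum_{\xi\in\Xi}Y_\xi-Y\Big\|^2$$
for all $c$ and $\Xi$. Since $Y=\int_BY_\xi\,\mathrm d\xi$ is a limit of such Riemann sums, $\inf J=0$. But $J(u)=0$ would force $u=0$, and then $y_u=0\ne y_d$.

(2) By (4.2) and (4.3),
$$F(v)=\tfrac12\|Sv\|^2+\tfrac12\|v\|^2+O(\|v\|_{U_\infty}^p)\quad\text{as }v\to0\text{ in }U_\infty.$$
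This gives the statements on the derivatives.

The cascade starting at $\sigma$ ends at $2(\sigma+\eta)<1$. By (2.8), we can choose $\alpha>\sigma$ so close to $\sigma$ that
$$2(\alpha+\eta)<\alpha_{N+1}<1,\qquad\frac2r>\frac12+\eta+\alpha .$$
In Lemma 4.1 we then have $v_\varepsilon\to0$ in $U_r$, $m_k\to0$ for all $k$, and $m_N\ge c\,\varepsilon^{1-\alpha_{N+1}}$ with $c>0$. By (4.5), for small $\varepsilon$,
$$F(v_\varepsilon)\le C\|v_\varepsilon\|^2+C\sum_km_k^2-\sum_kc_km_k\le C\varepsilon^{1-2(\alpha+\eta)}-\frac{c\,c_N}2\,\varepsilon^{1-\alpha_{N+1}}<0=F(0).\qquad\square$$

At $p=p_{N,d}$ a point source can still be produced, but only at a positive cost. We choose data for which this cost is worth paying. We also let $b$ approach $|y|^p$ so slowly that no control is as efficient as the concentration limit.

**Theorem 4.3.** *Let $p=p_{N,d}$. There are $b$ satisfying (4.1), $\ell\ge0$ and $Y\in L^2(Q)$ for which* (P) *has no solution.*

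*Proof.* The cascade starting at $\sigma=\frac12-\eta$ now satisfies $0<\alpha_1<\dots<\alpha_{N+1}=1$.

*Step 1: the target.* Put $q=2/p^N\in(0,1)$ and
$$\Theta=\inf\{\tfrac12\|V\|^2:V\in\mathcal V,\ \mathcal M(V)=1\}.$$
For every nonnegative $V\in L^2(\mathbb R^3\times(-\infty,0))$ and every finite $m$ with $0\le m\le\mathcal M(V)$, we have
$$\tfrac12\|V\|^2\ge\Theta m^q.\tag{4.8}$$
For $V\in\mathcal V$ this follows from homogeneity. In general, approximate $V$ in $L^2$ and almost everywhere by elements of $\mathcal V$, and apply Fatou's lemma to each integral in (4.6).

Fix $\xi\in B$. We shall take $Y=m_*Y_\xi$ with $m_*>0$. Let $\phi\in C_c^\infty(E_N)$ have integral $1$. Testing the equations of $y$ and $Y$ with $\phi(t)$ gives
$$m_N-m_*=-\int_Q\phi'(y-Y)-\int_Q\phi v.$$
Thus, with $C_1$ depending only on $\phi$ and $\Omega$,
$$(m_N-m_*)^2\le C_1\Big(\|y-Y\|^2+\int_{t_1}^T\!\!\int_\omega v^2\Big).\tag{4.9}$$
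Fix $m_*$ so large that $\Theta m_*^{q-2}\le1/(32C_1)$, and set
$$\ell=q\Theta m_*^{q-1}/c_N,\qquad\Phi(m)=\Theta m^q-\ell c_Nm .$$
Taylor's formula with integral remainder gives $x^q\ge1+q(x-1)-(x-1)^2$ for $x\ge0$. Hence
$$\Phi(m)\ge\Phi(m_*)-\frac{(m-m_*)^2}{32C_1}\qquad\forall m\ge0.\tag{4.10}$$

Apply Lemma 4.1 with $\alpha=\sigma$, $\Xi=\{\xi\}$ and $\mathcal M(V)=m_*$. Here $\|v_\varepsilon\|=\|V\|$, so $F(v_\varepsilon)\to\frac12\|V\|^2-\ell c_Nm_*$. Taking the infimum over $V$ shows that, for every $b$ satisfying (4.1),
$$\inf F\le\Phi(m_*).\tag{4.11}$$

*Step 2: the kernel.* For $\theta\in(0,\frac12]$ define
$$\tilde p=\frac p{1-\theta}+\theta,\qquad\tilde\alpha_1=\frac{1+\theta}2-\frac{2d}{\tilde p},\qquad\tilde\alpha_{k+1}=\tilde p\tilde\alpha_k-2 .$$
As $\theta\to0$, we have $\tilde\alpha_k\to\alpha_k$. Fix $\theta$ so that $0<\tilde\alpha_1<\dots<\tilde\alpha_N<1$. With a constant $A\ge1$ to be chosen last, put
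$$\beta(s)=s+1-(1+s)^{1-\theta}\quad(s\ge0),\qquad b(y)=\beta\big((|y|-2A)_+\big)^p.$$
The function $\beta$ is smooth and convex, with $\beta(0)=0$ and $0<\beta'(s)\le1-\frac12(1+s)^{-\theta}$. Also $\beta(s)/s\to1$ as $s\to\infty$. So $b$ satisfies (4.1).

We will use the inequality
$$\beta\big(s_1+(s_2-A)_+\big)^p\le s_1^p+A^{-\theta}s_2^{\tilde p}\qquad(s_1,s_2\ge0).\tag{4.12}$$
To prove it, let $s=s_1+(s_2-A)_+$ and suppose $\beta(s)>s_1$. Then $s_2>A$ and $(1+s)^{1-\theta}<1+s_2-A\le s_2$. It follows that $\beta(s)^p\le s_2^{p/(1-\theta)}\le A^{-\theta}s_2^{\tilde p}$.

By (4.11), it remains to prove that, for large $A$, every $v\in U_\infty$ with $F(v)\le F(0)$ satisfies $F(v)>\Phi(m_*)$. Such a $v$ obeys $\|\bar u+v\|^2\le2J(\bar u)=\|y_d\|^2+\|\bar u\|^2$. Hence $\|v\|\le C$. From now on, all constants are independent of $v$ and $A$.

*Step 3: the loss of efficiency.* Let $w=S_0|v|$, and define
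$$D=\int_0^{t_1}\!\!\int_\omega\frac{v^2}{(1+w)^\theta}+\int_{t_1}^T\!\!\int_\omega v^2,\qquad V(x,s)=\big(\beta'(w)|v|\big)(x,t_1+s)\quad(s<0).$$
Then $D\le C$, and the bound on $\beta'$ gives
$$\|V\|^2\le\|v\|^2-\tfrac12D.\tag{4.13}$$
In $\mathbb R^3\times(0,t_1)$, convexity yields
$$(\partial_t-\Delta)\beta(w)=\beta'(w)|v|-\beta''(w)|\nabla w|^2\le\beta'(w)|v|.$$
By comparison, $\beta(w(t_1+s))\le S_0V(s)$ for $-t_1\le s\le0$. So the functions $\psi_k$ associated with $V$ by (4.6) satisfy
$$\int\beta(w(s))^p\,\mathrm d\mu_1(s)\le\psi_1^p.\tag{4.14}$$

*Step 4: the loss controls the error terms.* Young's inequality in time gives $\|w\|_{L^2(0,T;L^\infty)}\le C\|v\|\le C$. Let $\frac1{\tilde r}=\frac12+\frac\theta4$. By Hölder's inequality,
$$\|v\|_{U_{\tilde r}}\le D^{1/2}\,\|1+w\|_{L^2(0,T;L^\infty)}^{\theta/2}\le CD^{1/2}.$$
Lemma 2.2, with $\tilde p$ in place of $p$, now gives
$$\Big(\int\|w(s)\|_{[\tilde\alpha_1]}^{\tilde p}\,\mathrm d\mu(s)\Big)^{1/\tilde p}\le CD^{1/2}.$$

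Define $G_0=0$ and, using the whole measure $\mu$,
$$G_k=\chi_B\int\big(w(s)+IG_{k-1}\big)^{\tilde p}\,\mathrm d\mu(s),\qquad1\le k<N.$$
Minkowski's inequality and (2.6) show that
$$\|G_k\|_{[2+\tilde\alpha_{k+1}]}\le C\big(D^{1/2}+\|G_{k-1}\|_{[2+\tilde\alpha_k]}\big)^{\tilde p}.$$
Since $D\le C$ and $\tilde p>2$, induction gives
$$\|G_k\|_{L^1}\le CD,\qquad0\le k<N.\tag{4.15}$$

We claim that, for $A$ large,
$$h_k\le A^{-\theta}G_k\quad(1\le k<N),\qquad h_k\le\psi_k^p+A^{-\theta}G_{k-1}\quad(1\le k\le N).\tag{4.16}$$
Suppose this holds for all indices below $k$. By (4.15), the right-hand side of (4.4) is then at most a constant $C_0$. For $A\ge C_0$ we obtain
$$h_k\le\chi_B\int\beta\big((w(s)+Ih_{k-1}-A)_+\big)^p\,\mathrm d\mu_k(s).$$
The first inequality in (4.16) follows from $h_{k-1}\le G_{k-1}$ and (4.12) with $s_1=0$. For $k=1$, the second follows from (4.14). For $k\ge2$, use $Ih_{k-1}\le\psi_k+IG_{k-2}$ and apply (4.12) with $s_1=\psi_k$ and $s_2=w(s)+IG_{k-2}$. This proves the claim.

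*Step 5: conclusion.* Put $m=\min\{m_N,\mathcal M(V)\}$. Integrating (4.16) and using (4.15), we get
$$0\le m_N-m\le CA^{-\theta}D,\qquad m_k\le CA^{-\theta}D\quad(k<N).$$
By (4.8) and (4.13), $\frac12\|v\|^2\ge\Theta m^q+\frac14D$. Inserting these bounds in (4.3) gives
$$F(v)\ge\Phi(m)+\tfrac18\big(\|y-Y\|^2+D\big)+\big(\tfrac18-CA^{-\theta}\big)D .$$
By (4.9), the middle term is at least
$$\frac{(m_N-m_*)^2}{8C_1}\ge\frac{(m-m_*)^2}{16C_1}-CA^{-\theta}D .$$
Now use (4.10) and fix $A$ large. We obtain
$$F(v)\ge\Phi(m_*)+\frac{(m-m_*)^2}{32C_1}+\frac D{16}.$$
If $D=0$, then $v=0$ and $m=0\ne m_*$. Thus $F(v)>\Phi(m_*)$ in all cases, and by (4.11) the infimum is not attained. $\square$

## 5. Concluding remarks

Theorems 3.1, 4.2(1) and 4.3 prove the first equivalence stated in the introduction. Theorems 3.2 and 4.2(2) prove the second. We close with three comments.

– The proof of Theorem 3.2 uses Theorem 2.4 only to bound the controls $u_j$ in $U_\infty$. If $\partial_ya$ and $\partial_y^2a$ are bounded, this bound follows directly from (2.11) and the estimate $\|\varphi_u\|_{L^\infty(0,T;L^2(\Omega))}\le M\|y_u-y_d\|_{L^2(Q)}$ of [10, Lemma 3.4]. For such kernels, the conclusion of [10, Theorem 3.9] therefore holds with $r=2$, for every measure and without (A5). In contrast, $r=4$ is the smallest exponent that works for all polynomial kernels of finite depth.

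– Suppose that $a$ vanishes for $t-s<\tau$, where $N\tau<T\le(N+1)\tau$ and $N\ge1$. Then (A5) holds with a uniform partition. The examples of Section 4 can be given this delay: take $t_1$ and $\rho$ small, and for $k\ge1$ take $t_{k+1}-t_k\ge\tau+3\rho$ and $t_k'=t_{k+1}-2\rho$. So the critical exponent for delayed kernels is exactly $p_{N,d}$, and it drops each time the horizon passes a multiple of the delay. For arbitrary measures, quintic growth is admissible on every horizon, and no higher power is.

– The exponents are sharp for the class of data described by $(N,d,p)$. A particular measure or kernel, or a strongly absorbing $f$, may allow faster growth. We have not determined the threshold of each individual measure.
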